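# Sharp dose exponents for polychromatic tomography of thick objects: The role of the middle axis

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for single-material polychromatic computed tomography (CT) with line integrals deteriorate exponentially in the longest chord of the object. With Gaussian measurements, oversampling makes the corresponding dependence polynomial. We determine which exponential is forced by X-ray geometry. As the object thickens, the minimax error over all adaptive scans passes through three regimes, separated by two dose thresholds. For a three-dimensional ellipsoid, the shortest axis decides whether the error vanishes, and the middle axis decides whether it decays like a power of the dose. We find the exact power for every object with a continuous sinogram, and show that the extragradient algorithm EXACT attains it. The main tool is an explicit stability estimate for the X-ray transform with incomplete data.

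## 1 Introduction and methodology

A CT scanner sends photons along lines through an object and counts those that emerge. For one material and a polychromatic source, the count on the $i$-th ray is modeled as

$$y_i\sim \mathsf{Poi}\big(I_i\,h(Ax_\star(\ell_i))\big),\qquad h(t)=\sum_{j=1}^W \pi_j e^{-\mu_j t}. \tag{1}$$

The symbols have the following meaning:

- $x_\star\ge 0$ is the density, supported in the field of view $\Omega=[-\frac12,\frac12]^D$, where $D\ge2$.
- $\ell_i$ is a line, and $Ax(\ell)=\int_\ell x$ is the X-ray transform, or sinogram.
- $I_i$ is the mean number of incident photons, and $\sum_i I_i$ is the *dose*.
- The spectral weights $\pi_j>0$, which sum to one, and the coefficients $\mu_j>0$ are known. We put $\mu=\min_j\mu_j$ and $\bar\mu=\max_j\mu_j$.

Lou, Verchand, Fridovich-Keil and Pananjady [15] showed that an extragradient method, which they call EXACT, recovers $x_\star$ in this model. Their guarantee for line integrals contains a factor exponential in the largest line integral over the constraint set. For Gaussian measurement vectors, they show that moderate oversampling makes the analogous factor polynomial. The contrast raises a question that appears not to have been studied:

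*With real X-rays, is exponential dependence on thickness unavoidable? If so, which notion of thickness belongs in the exponent?*

### 1.1 A preview: the three axes of an ellipsoid

Suppose the field of view contains an ellipsoid of large density $\tau$ with axis lengths $l_1<l_2<l_3$. We wish to image a smooth contrast agent using dose $B=e^{\beta\tau}$. Theorem 3 gives the following picture for the best possible scan and estimator.

- If $\beta<\mu l_1$, the error stays bounded away from zero.
- If $\mu l_1<\beta<\mu l_2$, the error vanishes, but only like a power of $1/\log B$.
- If $\beta>\mu l_2$, the error is, up to a factor $e^{o(\tau)}$, that of a transparent object scanned with dose $Be^{-\mu\tau l_2}$.

The longest axis does not appear, although it limits the usual logarithmic preprocessing. If $\beta<\mu l_3$, then with high probability an open set of lines records no photon, so the logarithm of the full sinogram cannot be formed.

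### 1.2 Formal model and approach

Let $\ell(p,\theta)$ be the line through $p$ with unit direction $\theta$, and abbreviate $Ax(p,\theta)=Ax(\ell(p,\theta))$. Define the *width* of an object $x$ by

$$w(x)=\sup_{p\in\Omega,\ |\xi|=1}\ \inf_{\theta\perp\xi}Ax(p,\theta). \tag{2}$$

An adversary picks a point and a hyperplane through it, and the scanner picks the thinnest ray through that point inside that hyperplane. In the plane, $w(x)=\sup Ax$. In higher dimensions it can be much smaller.

The *uniqueness width* $u(x)$ is the supremum of those $T$ for which some nonzero $g\in C^\infty(\mathbb R^D)$, supported in $\Omega$, satisfies $Ag=0$ on $\{Ax<T\}$.

To discretize, fix an integer $s\ge1$ and divide $\Omega$ into $N^D$ equal cubes. Let $V_N\subset L^2(\Omega)$ consist of the functions that are polynomials of degree less than $s$ on each cube. Its dimension is $d\asymp N^D$, and $s=1$ is the usual voxel model. Define $a_i\in V_N$ by $\langle a_i,v\rangle=Av(\ell_i)$, and let $\Sigma=\frac1n\sum_i a_ia_i^\top$.

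Let $X$ be a closed convex set of nonnegative functions in a translate of $V_N$, with projection $\mathcal P_X$. Starting from $x_1\in X$, EXACT iterates

$$x_{t+1/2}=\mathcal P_X\big(x_t-\gamma F(x_t)\big),\qquad x_{t+1}=\mathcal P_X\big(x_t-\gamma F(x_{t+1/2})\big), \tag{3}$$

where $F(x)=\frac1n\sum_{i=1}^n\big[y_i-I_ih(Ax(\ell_i))\big]a_i$.

Our analysis rests on two observations. First, rays of thickness barely above $w(x_\star)$ already determine the image stably. Second, every ray contributes a monotone term to $F$, so thicker rays can be dropped from the analysis without the algorithm having to identify them.

### 1.3 Additional notation

We identify a line with a pair $(y,\theta)\in\mathbb R^{2D}$, where $y\perp\theta$, and use the Euclidean distance between such pairs. Sets of lines are symmetric under $\theta\mapsto-\theta$. The open $\delta$-neighborhood of a set $\Gamma$ is $\Gamma^\delta$. The measure $d\ell\propto dy\,d\theta$ gives mass one to the lines meeting $\Omega$, and *uniform rays* are independent draws from this distribution.

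The $L^2$ norm is $\|\cdot\|$, or $\|\cdot\|_\Gamma$ over a set of lines. Sobolev norms are taken on $\mathbb R^D$. The ball of center $p$ and radius $r$ is $\mathbb B(p,r)$.

Positive constants $c,C$ change from line to line and depend only on $D$, $s$ and $h$. In Theorem 3, Lemma 2 and their proofs they may also depend on the background $b$, on $\beta$ and on fixed auxiliary parameters, but never on $\tau$ or the unknown function.

### 1.4 Contributions and comparison to related work

1. **Sharp dose thresholds (Theorem 3).** We locate both thresholds and find the exact error exponent above the second. The lower bounds allow rays and intensities to be chosen adaptively, so no amount of oversampling removes the exponential.

   Earlier analyses of strong attenuation use Gaussian measurements [5, 7, 15] or the largest line integral [15]. Later work treats perfusion imaging [12], multi-material injectivity and hardness [6], and photon-count fluctuations in the plane [10]. To our knowledge, no matching exponents were known for line integrals. Rates of the form in Theorem 3(c) are classical without strong attenuation [11].

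2. **A sharper guarantee for EXACT (Theorem 2).** With $O(d\log d)$ uniform rays, the unmodified algorithm has iteration count and squared error governed by $e^{\mu w}$, up to an arbitrarily small loss in the exponent. We measure the noise in the Fisher norm, a device familiar from logistic regression [2].

3. **Explicit stability with incomplete data (Theorem 1).** The visibility condition behind (2) goes back to Orlov [17], Tuy [22] and Quinto [18]. Gang, Siewerdsen and Stayman [9] use it numerically to design orbits around metal, which they treat as opaque. Frigyik, Stefanov and Uhlmann [8] proved by analytic microlocal methods that it implies injectivity and stability, with an unspecified constant. For straight lines, we give an elementary proof with an explicit constant that is uniform over all admissible sets.

The recovery of moments by differentiating in the slope, which we use twice, is due to Strichartz [19]. Logarithmic stability and instability with limited data are known phenomena [1, 4, 13], and our Lemma 2 adapts the method of Andersson and Boman [1].

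## 2 Theoretical results

Call a set of lines $\Gamma$ *complete* if, for every $p\in\Omega$ and unit vector $\xi$, it contains a line through $p$ orthogonal to $\xi$. Our first result is deterministic.

**Theorem 1.** *There is a constant $C=C(D)$ such that for every complete set $\Gamma$, every $\delta\in(0,1]$ and every $g\in L^2(\Omega)$,*

$$\|g\|_{H^{-1/2}}^2\le e^{C/\delta^2}\,\|Ag\|^2_{\Gamma^\delta}.$$

The proof is in Section 3.1. No regularity or connectedness of $\Gamma$ is assumed. The loss of half a derivative is the same as with full data.

### 2.1 Voxel images and uniform rays

Sinograms of voxel images are discontinuous, so we use a robust form of the width. Let $w_\delta(x)$ be given by (2) with $Ax(p,\theta)$ replaced by the supremum of $Ax$ over lines within distance $\delta$ of $\ell(p,\theta)$.

**Theorem 2.** *Let $X\subset V_N$ be a closed convex set of functions with values in $[0,R]$, where $R\ge1$, and let $x_\star\in X$. Take $n$ uniform rays, each of intensity $B/n$. Run (3) with $\gamma=1/(4L)$, where $L=(B/n)\,|h'(0)|\,\lambda_{\max}(\Sigma)$. For $\delta,\epsilon\in(0,1)$ and a sufficiently large constant $C$, put*

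$$K=e^{C/\delta^2},\qquad \kappa=KRN\,e^{\mu w_\delta(x_\star)}.$$

*If $n\ge Kd\log(2d/\epsilon)$, then with probability at least $1-\epsilon$ over the rays, for all $t\geq 1$,*

$$\mathbb E\big[\|x_{t+1}-x_\star\|^2\mid \ell_1,\dots,\ell_n\big]\le e^{-t/\kappa}\|x_1-x_\star\|^2+\kappa R\,\frac dB .$$

The proof is in Section 3.2. The step size is that of [15], and the algorithm knows neither $\delta$ nor the width. No lower bound on the number of photons per ray is needed.

For illustration, let $x_\star$ be the voxel average of $\tau b$, with $b$ Lipschitz on $\mathbb R^D$. Then $w_\delta(x_\star)\le\tau\big(w(b)+O(\delta+1/N)\big)$. A fixed small $\delta$ gives nearly the exponent $\mu\tau w(b)$ with $n\asymp d\log d$. When $N\ge\tau^{1/3}$, the choice $\delta=\tau^{-1/3}$ gives $\kappa\le Ne^{\mu\tau w(b)+O(\tau^{2/3})}$ with $e^{O(\tau^{2/3})}d\log d$ rays.

### 2.2 Smooth images and arbitrary scans

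We next show that the width is the right exponent when the resolution is not fixed in advance. As in the perfusion setting of [12, 15], an unknown contrast is superposed on a dense background.

**Assumption 1.** The background $b\ge0$ is bounded and supported in $\Omega$, and $Ab$ is continuous.

This covers continuous densities and indicators of strictly convex bodies. It implies

$$u_0(b):=\max_{p\in\Omega}\min_\theta Ab(p,\theta)\ \le\ u(b)\ \le\ w(b). \tag{4}$$

Appendix A proves (4) and the following two examples.

**Example 1.** If $b$ is log-concave, then $u(b)=u_0(b)$. For the indicator of an ellipsoid in any dimension, $u(b)$ is the shortest axis length and $w(b)$ is the second shortest. ♣

**Example 2.** Let $D=3$ and $b\le1$. If every planar section of the support of $b$ has area at most $S$, then $w(b)\le2\sqrt{S/\pi}$, however long the chords are. ♣

Consider the objects

$$x_g=\tau b+\mathbf 1_\Omega+g,\qquad g\in\mathcal G=\big\{g\in C^s(\mathbb R^D):\ \operatorname{supp}g\subset\Omega,\ \|g\|_{C^s}\le\tfrac12\big\}.$$

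The term $\mathbf 1_\Omega$ only keeps the density nonnegative. A *scan of dose $B$* consists of any finite number of exposures $(\ell_i,I_i)$ with $\sum_iI_i\le B$. Each exposure may depend on earlier counts and on external randomness. Define

$$\mathcal M(\tau,B)=\inf_{\text{scan}}\ \inf_{\hat x}\ \sup_{g\in\mathcal G}\ \mathbb E\|\hat x-x_g\|^2 .$$

**Theorem 3.** *Suppose Assumption 1 holds. Fix $\beta>0$, put $B=e^{\beta\tau}$, and let $\tau\to\infty$.*

*(a) If $\beta<\mu u(b)$, then $\mathcal M(\tau,B)\asymp1$.*

*(b) If $\mu u(b)<\beta<\mu w(b)$, then $\mathcal M(\tau,B)\to0$ and $\mathcal M(\tau,B)\ge c\tau^{-2s}$. If $b$ is also log-concave, then $\mathcal M(\tau,B)\asymp\tau^{-2s}$.*

*(c) If $\beta>\mu w(b)$, then*

$$\mathcal M(\tau,B)=\big(Be^{-\mu\tau w(b)}\big)^{-\frac{2s}{2s+D+1}}\,e^{o(\tau)} .$$

*The rate in (c) is attained by $O(N\log N)$ iterations of EXACT, for a suitable resolution $N$ and suitable intensities. If $b\in C^s(\mathbb R^D)$, the same rate is attained without knowledge of $b$, given only $w(b)$ and a bound on $\|b\|_{C^s}$.*

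The proof is in Section 3.3. In the last two sentences, "attained" means to within $e^{\varepsilon\tau}$ for any prescribed $\varepsilon>0$. The scan in (c) skips thick rays and equalizes the expected counts on the others, much as a bowtie filter does. Thickness then affects the iteration count only through the choice of $N$.

| Result | Dose | Iterations |
|---|---|---|
| Bound of [15, Theorem 2], uniform rays | $e^{2\mu\tau l_3}$ | $\operatorname{cond}(\Sigma)\,e^{\bar\mu\tau l_3}$ |
| EXACT, equal intensities (Theorem 2) | $e^{\mu\tau l_2}$ | $Ne^{\mu\tau l_2}$ |
| EXACT, equalized counts (Theorem 3) | $e^{\mu\tau l_2}$ | $N$ |
| Threshold for error polynomial in $1/B$ | $e^{\mu\tau l_2}$ | – |
| Threshold for vanishing error | $e^{\mu\tau l_1}$ | – |

**Table 1.** Exponential orders for the ellipsoid of Section 1.1, finely voxelized in the first two rows. Logarithms, and powers of $N$ in the dose, are omitted. The factor 2 in the first row arises because that bound divides the noise of the thin rays by the sensitivity of the thickest one. The bound of [15] also covers other designs and noise models.

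## 3 Proofs

We use four standard facts. In the first two, $f\in L^2$ is supported in $2\Omega$.

**(F1)** By the Fourier slice theorem [16], for an open set of directions $\Theta$,
$$\int_\Theta\int_{\theta^\perp}|Af|^2\,dy\,d\theta=c\int|\hat f(\xi)|^2\,\frac{\sigma(\Theta\cap\xi^\perp)}{|\xi|}\,d\xi,$$
where $\sigma$ is $(D-2)$-dimensional Hausdorff measure.

**(F2)** We have $\|Af\|\le C\|f\|_{H^{-1/2}}$ [16, Section II.5]. Also $\|\psi f\|_{H^{-1/2}}\le C\|\psi\|_{C^1(3\Omega)}\|f\|_{H^{-1/2}}$, by interpolation and duality.

**(F3)** For $k\ge1$ and $\eta>0$, there is a smooth probability density $\phi_{k,\eta}$ supported in $\mathbb B(0,\eta)$ with $\|\partial^\alpha\phi_{k,\eta}\|_{L^1}\le(Ck/\eta)^{|\alpha|}$ for $|\alpha|\le k$. This is Ehrenpreis's construction: convolve $k$ bumps of radius $\eta/k$ and put at most one derivative on each.

**(F4)** Let $Q$ be a fixed cube and $k,m\ge1$. If $f\in C^m$ is supported in $Q$, some polynomial $P$ of degree at most $k$ satisfies $\|f-P\|_{C^j(Q)}\le C_mk^{j-m}\|f\|_{C^m}$ for $j=0,1$ [3]. For any polynomial $P$ of degree at most $k$, the absolute values of its coefficients sum to at most $C^k\|P\|_{L^2(Q)}$, as a Legendre expansion shows.

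For $t\ge0$ we also have

$$ce^{-\mu t}\le h(t)\le e^{-\mu t},\qquad \mu h(t)\le-h'(t)\le\bar\mu h(t). \tag{5}$$

### 3.1 Proof of Theorem 1

We may assume that $\delta$ is smaller than a dimensional constant, that $g$ is smooth, and that all lines of $\Gamma$ meet $\Omega$. Fix a smooth cutoff $\zeta$ that equals one on $2\Omega$ and is supported in $3\Omega$.

**Functions with small support.** Let $r=c\delta$ with $c$ small, and let $\{p_j\}$ be a maximal $r$-separated subset of $\Omega$. It has at most $C\delta^{-D}$ points. Choose smooth $\psi_j$ supported in $\mathbb B(p_j,3r)$, with $\|\psi_j\|_{C^m}\le C_m\delta^{-m}$ and $\sum_j\psi_j^2=1$ within distance $r$ of $\Omega$.

Let $\Theta_j$ be the $r$-neighborhood of the directions of the lines of $\Gamma$ through $p_j$. Completeness gives $\sigma(\Theta_j\cap\xi^\perp)\ge cr^{D-2}$ for every $\xi\neq0$. Any line that meets $\mathbb B(p_j,3r)$ with direction in $\Theta_j$ lies in $\Gamma^{\delta/2}$. Hence (F1) yields

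$$\|f\|_{H^{-1/2}}\le\delta^{-C}\|Af\|_{\Gamma^{\delta/2}}\qquad\text{if }\operatorname{supp}f\subset\mathbb B(p_j,3r). \tag{6}$$

**High frequencies.** Choose a smooth symmetric function $0\le\chi\le1$ on lines that equals one on $\Gamma^{\delta/2}$, vanishes outside $\Gamma^\delta$, and has $m$-th derivatives $O(\delta^{-m})$. In polar coordinates,

$$\int\chi|Af|^2d\ell=\iint\mathcal K(p,q)f(p)f(q)\,dp\,dq,\qquad \mathcal K(p,q)=c\,\frac{\chi(\ell_{pq})}{|p-q|^{D-1}},$$

where $\ell_{pq}$ is the line through $p$ and $q$. Since $\sum_j\psi_j^2=1$ on $\Omega$, we get the IMS localization formula

$$\sum_j\int\chi|A(\psi_jg)|^2d\ell=\int\chi|Ag|^2d\ell-\iint\mathcal E(p,q)g(p)g(q)\,dp\,dq,$$

with $\mathcal E(p,q)=\frac12\zeta(p)\zeta(q)\mathcal K(p,q)\sum_j(\psi_j(p)-\psi_j(q))^2$.

Derivatives of $\mathcal E$ of order $m\le2$ are bounded by $\delta^{-C}|p-q|^{3-D-m}$. They are integrable, and they agree with the distributional derivatives because the boundary terms on $\{|p-q|=\varepsilon\}$ are $O(\varepsilon)$. Write $g=g_0+\sum_i\partial_ig_i$ with $\sum_{i\geq0}\|g_i\|^2=\|g\|_{H^{-1}}^2$. Integration by parts and Schur's test bound the last double integral by $\delta^{-C}\|g\|^2_{H^{-1}}$.

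Now write $g=\sum_j\psi_j(\psi_jg)$ and apply (F2) and (6). For some $C_1=C_1(D)>0$,

$$\|g\|_{H^{-1/2}}\le\delta^{-C_1}\big(\|Ag\|_{\Gamma^\delta}+\|g\|_{H^{-1}}\big). \tag{7}$$

It remains to remove the last term.

**Replacing cutoffs by polynomials.** Let $G$ be smooth and supported within distance $r$ of $\Omega$. By (6),

$$\|G\|_{H^{-1/2}}\le\delta^{-C_2}\max_j\|A(\psi_j^2G)\|_{\Gamma^{\delta/2}}.$$

Set $k=\lceil\delta^{-3/2}\rceil$ and fix an integer $m\ge2C_2+5$. By (F4), there are polynomials $P_j$ of degree at most $k$ with

$$\|\psi_j^2-P_j\|_{C^1(3\Omega)}\le Ck^{1-m}\delta^{-m}\le C\delta^{C_2+1}.$$

By (F2), replacing $\psi_j^2$ by $P_j$ costs at most $C\delta\|G\|_{H^{-1/2}}$, which the left side absorbs. Expanding $P_j$ in monomials $q^\alpha$ gives

$$\|G\|_{H^{-1/2}}\le C^k\max_{|\alpha|\le k}\|A(q^\alpha G)\|_{\Gamma^{\delta/2}}. \tag{8}$$

**Producing polynomials from the data.** We now choose $G$ so that the data control the right side of (8). Let $\eta=\delta^{2C_1+4}$. For $z\in\mathbb R^{D+1}$ with $|z|\le\eta$, define the affine map

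$$S_z(q)=q+(z_0+z_1q_1+\dots+z_Dq_D)\,e_1 .$$

If $\ell$ has direction $\theta$, then $A(g\circ S_z)(\ell)=Ag(S_z\ell)/|S_z'\theta|$. On $\Gamma^{\delta/2}$, the map $\ell\mapsto S_z\ell$ moves lines by $O(\eta)$ and has Jacobian $1+O(\eta)$. Therefore

$$\|A(g\circ S_z)\|_{\Gamma^{\delta/2}}\le2\|Ag\|_{\Gamma^\delta}. \tag{9}$$

With $\phi=\phi_{k,\eta}$ from (F3), put

$$\tilde g=\int(1+z_1)^{-k}\,(g\circ S_z)\,\phi(z)\,dz,\qquad G=\partial_1^k\tilde g=\int\big((\partial_1^kg)\circ S_z\big)\,\phi(z)\,dz .$$

Both are supported within distance $r$ of $\Omega$. For $|\alpha|\le k$, the chain rule gives

$$q^\alpha\,(\partial_1^kg)(S_zq)=\partial_{z_0}^{k-|\alpha|}\partial_{z_1}^{\alpha_1}\cdots\partial_{z_D}^{\alpha_D}\big[g(S_zq)\big].$$

Integrating by parts in $z$ and using (9), we obtain

$$\|A(q^\alpha G)\|_{\Gamma^{\delta/2}}\le2(Ck/\eta)^k\|Ag\|_{\Gamma^\delta}.$$

Any smooth $f$ supported in $2\Omega$ equals $\zeta\int_0^4\partial_1f(\cdot-te_1)\,dt$, so $\|f\|_{H^{-1/2}}\le C\|\partial_1f\|_{H^{-1/2}}$. Applying this $k$ times and then (8) yields

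$$\|\tilde g\|_{H^{-1/2}}\le(Ck/\eta)^k\|Ag\|_{\Gamma^\delta}. \tag{10}$$

**Conclusion.** For $\varphi\in H^1$, we have $\langle g\circ S_z-g,\varphi\rangle=\langle g,\varphi_z\rangle$, where

$$\varphi_z=\zeta\cdot\big((1+z_1)^{-1}\varphi\circ S_z^{-1}-\varphi\big).$$

Here $\|\varphi_z\|\le C\eta\|\varphi\|_{H^1}$ and $\|\varphi_z\|_{H^1}\le C\|\varphi\|_{H^1}$, so $\|\varphi_z\|_{H^{1/2}}\le C\sqrt\eta\,\|\varphi\|_{H^1}$. Since $(1+z_1)^{-k}=1+O(k\eta)$, it follows that

$$\|g-\tilde g\|_{H^{-1}}\le C(\sqrt\eta+k\eta)\|g\|_{H^{-1/2}}\le\tfrac12\delta^{C_1}\|g\|_{H^{-1/2}}.$$

Insert this and (10) into (7). The theorem follows because $k\log(Ck/\eta)\le C\delta^{-2}$. ∎

### 3.2 Proof of Theorem 2

We first transfer Theorem 1 to finitely many rays. The proof is in Appendix B.1.

**Lemma 1.** *Let $\Gamma$ be complete and $K=e^{C/\delta^2}$ with $C$ large. If $n\ge Kd\log(2d/\epsilon)$ uniform rays are drawn, then with probability at least $1-\epsilon$,*

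$$\lambda_{\min}\Big(\frac1n\sum_{i:\,\ell_i\in\Gamma^\delta}a_ia_i^\top\Big)\ge\frac1{KN},\qquad \lambda_{\max}(\Sigma)\le C .$$

The next bound allows $x_\star\notin X$, which Theorem 3 requires. Its conditions, sums and maxima range over the indices with $I_i>0$.

**Proposition 1.** *Fix the rays and intensities. Let $\bar x\in X$ and $R\geq1$ satisfy $|A(x-\bar x)(\ell_i)|\le R$ for all $x\in X$. Put*

$$\lambda_i=\mathbb Ey_i,\qquad\bar\lambda_i=I_ih(A\bar x(\ell_i)),\qquad H=\frac1n\sum_i\bar\lambda_ia_ia_i^\top .$$

*If $\lambda_{\min}(H)\ge\nu>0$, the map $F$ is $L$-Lipschitz on $X$, and $\gamma=1/(4L)$, then*

$$\mathbb E\|x_{t+1}-\bar x\|^2\le e^{-\frac{c\nu t}{RL}}\|x_1-\bar x\|^2+\frac{CR^2}{\nu}\Big(\frac dn\max_i\frac{\lambda_i}{\bar\lambda_i}+\frac1n\sum_i\frac{(\lambda_i-\bar\lambda_i)^2}{\bar\lambda_i}\Big).$$

*Proof.* Let $\vartheta=\mu/(1+\mu R)$. We have $h(t+\Delta)\le e^{-\mu\Delta}h(t)$ for $\Delta\ge0$, and the reverse inequality for $\Delta\le0$. Hence

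$$\big(h(t)-h(t+\Delta)\big)\Delta\ge\vartheta\,h(t)\Delta^2\qquad\text{for }|\Delta|\le R.$$

For $x\in X$ and $v=x-\bar x$, this gives $\langle F(x)-F(\bar x),v\rangle\ge\vartheta\langle v,Hv\rangle$. In particular $\vartheta\nu\le L$, unless $X$ is a single point, in which case there is nothing to prove.

Put $Z=\langle F(\bar x),H^{-1}F(\bar x)\rangle$. By Cauchy–Schwarz and the AM–GM inequality,

$$2\langle F(x),v\rangle\ge\vartheta\langle v,Hv\rangle-Z/\vartheta\ge\vartheta\nu\|v\|^2-Z/\vartheta. \tag{11}$$

The basic extragradient inequality ([14]; see also [15, Section 4.1]) states that

$$\|x_{t+1}-\bar x\|^2\le\|x_t-\bar x\|^2-2\gamma\langle F(x_{t+1/2}),x_{t+1/2}-\bar x\rangle-(1-\gamma^2L^2)\|x_{t+1/2}-x_t\|^2 .$$

Apply (11), and use $\|x_{t+1/2}-\bar x\|^2\ge\frac12\|x_t-\bar x\|^2-\|x_{t+1/2}-x_t\|^2$. Since $\gamma\vartheta\nu+\gamma^2L^2\le1$, we get

$$\|x_{t+1}-\bar x\|^2\le\big(1-\tfrac12\gamma\vartheta\nu\big)\|x_t-\bar x\|^2+\gamma Z/\vartheta .$$

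Iterating gives the stated contraction, with additive term $2Z/(\vartheta^2\nu)$.

It remains to bound $\mathbb EZ$. The counts are independent with variances $\lambda_i$, so the fluctuation of $F(\bar x)$ contributes

$$\frac1{n^2}\sum_i\lambda_i\langle a_i,H^{-1}a_i\rangle\le\frac dn\max_i\frac{\lambda_i}{\bar\lambda_i}.$$

Its mean $\frac1n\sum_i(\lambda_i-\bar\lambda_i)a_i$ contributes at most $\frac1n\sum_i(\lambda_i-\bar\lambda_i)^2/\bar\lambda_i$, by Cauchy–Schwarz. ∎

To prove Theorem 2, let $\Gamma$ be the set of lines on whose $\delta$-neighborhood $Ax_\star\le w_\delta(x_\star)+1$. This set is complete. Take $\bar x=x_\star$, so that $\lambda_i=\bar\lambda_i$. On the event of Lemma 1, (5) gives

$$\lambda_{\min}(H)\ge\frac{cB}{n}\cdot\frac{e^{-\mu w_\delta(x_\star)}}{KN},\qquad L\le \frac{CB}n.$$

The map $F$ is $L$-Lipschitz because $|h'|\le|h'(0)|$ on $[0,\infty)$. Apply Proposition 1 with $\sqrt D\,R$ in place of $R$, and enlarge the constant in $K$. ∎

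### 3.3 Proof of Theorem 3

Write $u=u(b)$ and $w=w(b)$, and take $\tau$ large throughout.

#### 3.3.1 Lower bounds

Fix a scan, and let $\mathbb P_g$ be the law of its output. The Kullback–Leibler divergence between Poisson laws with means $\lambda,\lambda'$ is at most $(\lambda-\lambda')^2/\lambda'$. Since $0\le Ax_g-\tau Ab\le C$, the chain rule and (5) give

$$\mathrm{KL}(\mathbb P_g\,\|\,\mathbb P_{g'})\le C\,\mathbb E_g\sum_iI_i\,e^{-\mu\tau Ab(\ell_i)}|A(g-g')(\ell_i)|^2. \tag{12}$$

If this tends to zero uniformly over scans, Le Cam's two-point method [21, Chapter 2] gives $\mathcal M\ge c\|g-g'\|^2$.

**Part (a).** Choose $T\in(\beta/\mu,u)$ and a fixed nonzero $g\in\mathcal G$ with $Ag=0$ on $\{Ab<T\}$. With $g'=0$, the bound (12) is $O(Be^{-\mu\tau T})=o(1)$. Thus $\mathcal M\ge c$. The bound $\mathcal M\le C$ is trivial.

For the other two parts, fix $T<w$. By (2) and continuity, there are a ball $\mathbb B(p_0,\rho)\subset\Omega$ and a unit vector $\xi$ such that

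$$\text{every line meeting }\mathbb B(p_0,\rho)\text{ has }Ab\ge T\text{ or }|\langle\theta,\xi\rangle|\ge\rho, \tag{13}$$

where $\theta$ is its direction. We use perturbations that oscillate along $\xi$. Lines of the first kind carry few photons, and lines of the second kind average the oscillation away.

**Part (b).** Take $T>\beta/\mu$ and $k=\lceil\beta\tau\rceil$. Fix a smooth bump supported in $\mathbb B(p_0,\rho/2)$ and equal to one on $\mathbb B(p_0,\rho/4)$. Let $\psi_k$ be its convolution with $\phi_{k,\rho/8}$. Then $\|\psi_k\|_{C^s}\le C$, its $k$-th directional derivatives are at most $(Ck)^k$, and $\psi_k=1$ on $\mathbb B(p_0,\rho/8)$. Put

$$g(q)=cN^{-s}\psi_k(q)\cos(N\langle\xi,q\rangle),\qquad N=C'k .$$

Then $g\in\mathcal G$ and $\|g\|^2\asymp\tau^{-2s}$. On lines of the second kind, $k$ integrations by parts give

$$|Ag|\le C\Big(\frac{Ck}{N\rho}\Big)^k\le Ce^{-k}$$

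when $C'$ is large. So (12), with $g'=0$, is at most $CB(e^{-\mu\tau T}+e^{-2k})=o(1)$. Hence $\mathcal M\ge c\tau^{-2s}$.

**Part (c).** Fix $\varepsilon\in(0,1)$ and

$$a>\frac{\beta-\mu T}{2s+(D+1)(1-\varepsilon)}.$$

Put $N=e^{a\tau}$ and $r=N^{\varepsilon-1}$. Place $M\asymp r^{-D}$ disjoint balls $\mathbb B(p_j,r)$ on a grid inside $\mathbb B(p_0,\rho)$. For a fixed smooth bump $\psi$ in the unit ball, define

$$g_j(q)=cN^{-s}\,\psi\Big(\frac{q-p_j}r\Big)\cos(N\langle\xi,q-p_j\rangle).$$

All sums $\sum_j\omega_jg_j$ with $\omega\in\{0,1\}^M$ lie in $\mathcal G$. Also $\|g_j\|^2\asymp N^{-2s}r^D$.

A line meets $O(1/r)$ of the balls, and always $|Ag_j|\le CN^{-s}r$. On lines of the second kind, integration by parts gains a factor $C_k(Nr)^{-k}=C_kN^{-k\varepsilon}$ for any fixed $k$. Taking $k$ large, (13) yields

$$\sup_\ell\ e^{-\mu\tau Ab(\ell)}\sum_j|Ag_j(\ell)|^2\le CN^{-2s}r\,e^{-\mu\tau T}.$$

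Let $\omega^j$ be $\omega$ with coordinate $j$ flipped. By (12), for every $\omega$ and every scan,

$$\frac1M\sum_j\mathrm{KL}(\mathbb P_\omega\,\|\,\mathbb P_{\omega^j})\le CBe^{-\mu\tau T}N^{-2s}r^{D+1}=o(1).$$

Assouad's method [21, Chapter 2] bounds the risk below by $c\sum_j\|g_j\|^2(1-\mathrm{TV}_j)$. Here $\mathrm{TV}_j$ is the total variation distance between $\mathbb P_\omega$ and $\mathbb P_{\omega^j}$, averaged over $\omega$. By Pinsker's and Jensen's inequalities, the average of $\mathrm{TV}_j$ over $j$ is $o(1)$. Therefore $\mathcal M\ge cN^{-2s}$.

Letting $a$ decrease to its bound, and then $\varepsilon\downarrow0$ and $T\uparrow w$, proves the lower bound in (c).

#### 3.3.2 Upper bound in part (c)

Fix $T\in(w,\beta/\mu)$. By uniform continuity of $Ab$, the set $\mathcal L=\{Ab\le T\}$ contains $\Gamma^\delta$ for a complete set $\Gamma$ and a fixed $\delta>0$. Put

$$N=\big\lceil(Be^{-\mu\tau T})^{1/(2s+D+1)}\big\rceil .$$

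Draw $n=\lceil Cd\log d\rceil$ uniform rays, with $C$ so large that Lemma 1 fails with probability at most $N^{-2s}$. Let $\tilde t=\tau Ab$ and choose

$$I_i=\frac{\lambda_0\,\mathbf 1\{\ell_i\in\mathcal L\}}{h(\tilde t(\ell_i))},\qquad\lambda_0=\frac{B\,h(\tau T)}{2n}. \tag{14}$$

The dose is at most $B/2$.

Let $\Pi_N$ be the orthogonal projection onto $V_N$. Taylor's theorem gives $\|g-\Pi_Ng\|_\infty\le CN^{-s}$. The residual has mean zero on each cube, so Poincaré's inequality gives $\|g-\Pi_Ng\|_{H^{-1}}\le CN^{-s-1}$. By interpolation and (F2),

$$\|A(g-\Pi_Ng)\|^2\le CN^{-2s-1}. \tag{15}$$

Take $X=\{\tau b+v:v\in V_N,\ 0\le v\le2\}$ and $\bar x=\tau b+\mathbf 1_\Omega+\Pi_Ng\in X$. On each exposed ray, $Ax_g$ and all $Ax$ with $x\in X$ are within $C$ of $\tilde t$. By (5),

$$\lambda_i\asymp\bar\lambda_i\asymp\lambda_0,\qquad |\lambda_i-\bar\lambda_i|\le C\lambda_0|A(g-\Pi_Ng)(\ell_i)|.$$

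On the event of Lemma 1, Proposition 1 therefore applies with $R=C$, $L=C\lambda_0$ and $\nu=c\lambda_0/N$. Off that event the error is bounded, because the iterates stay in $X$.

Run $t=\lceil CN\log N\rceil$ iterations and average over the rays using (15). This gives

$$\mathbb E\|x_{t+1}-x_g\|^2\le CN^{-2s}+\frac{CN}{\lambda_0}\Big(\frac dn+\lambda_0N^{-2s-1}\Big)\le C\Big(N^{-2s}+\frac{N^{D+1}}{Be^{-\mu\tau T}}\Big)\le CN^{-2s}.$$

Letting $T\downarrow w$ proves the upper bound.

**Unknown background.** Suppose $b\in C^s(\mathbb R^D)$. Spend the other half of the dose evenly on a $(1/\tau)$-net of the lines meeting $\Omega$. The net has $O(\tau^{2D-2})$ lines, so their common intensity $I$ satisfies $Ih(\tau T)\ge e^{c\tau}$.

On each net line, clip $y/I$ to $[h(\tau T),1]$ and apply $h^{-1}$. Extend the result to a function $\tilde t$ by nearest neighbors. By the Poisson Chernoff bound, every clipped value is within a factor two of $h(\min\{Ax_g,\tau T\})$, except with probability $\exp(-e^{c\tau})$. Now use (5), the boundedness of $A\mathbf 1_\Omega$, and the fact that $A(\tau b+g)$ is $C\tau$-Lipschitz. They give

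$$\big|\tilde t-\min\{Ax_g,\tau T\}\big|\le C_0\quad\text{on all lines meeting }\Omega.$$

Set $\mathcal L=\{\tilde t<\tau T-C_0\}$. On this set $|\tilde t-Ax_g|\le C_0$. It contains every line that meets $\Omega$ and has $Ab\le(w+T)/2$. So Lemma 1 applies with $\delta$ depending only on $T-w$ and $\|b\|_{C^1}$. Use the intensities (14) and the constraint set

$$X=\big\{x\in V_N:\ 0\le x\le C\tau,\ \ |Ax(\ell_i)-\tilde t(\ell_i)|\le C_0+1\text{ for all }\ell_i\in\mathcal L\big\},$$

returning zero if it is empty. When the pilot scan succeeds, $X$ contains $\bar x=\Pi_Nx_g$, since $\|\bar x-x_g\|_\infty\le C\tau N^{-s}\to0$. The preceding calculation applies with $\tau b+g$ in place of $g$. It gives risk at most $C\tau^2N^{-2s}$, which has the same exponent.

#### 3.3.3 Upper bound in part (b)

Fix $T\in(u,\beta/\mu)$ and let $\epsilon=e^{-c\tau}$. Divide the dose equally over an $\epsilon$-net of the set of lines that meet $\Omega$ and have $Ab\le T$. The net has $n\le C\epsilon^{2-2D}$ lines, so for small $c$ every mean count $\lambda_i$ is at least $\epsilon^{-3}$. Hence $|y_i/\lambda_i-1|\le\epsilon$ for all $i$, except with probability $2ne^{-1/(3\epsilon)}$.

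Choose any $\hat g\in\mathcal G$ whose predicted means pass this test with tolerance $2\epsilon$, and set $\hat g=0$ if there is none. The functions $Ag$, for $g\in\mathcal G$, are uniformly Lipschitz. So on the good event, (5) gives

$$|A(\hat g-g)|\le C\epsilon\quad\text{on }\{Ab\le T\}. \tag{16}$$

This forces $\|\hat g-g\|\to0$ uniformly. Otherwise, the Arzelà–Ascoli theorem would give a nonzero continuous $f$, supported in $\Omega$, with $Af=0$ on $\{Ab\le T\}$. Shrink $f$ slightly toward the origin and mollify it. The result is smooth, nonzero and supported in $\Omega$, and its transform vanishes on $\{Ab<(u+T)/2\}$. This contradicts the definition of $u$. Thus $\mathcal M\to0$.

For the rate we use the following lemma, proved in Appendix B.2.

**Lemma 2.** *Let $b$ be log-concave and satisfy Assumption 1, and let $T>u_0(b)$. Suppose $f$ is supported in $\Omega$, $\|f\|_{C^s(\mathbb R^D)}\le1$, and $|Af|\le\epsilon$ on $\{Ab<T\}$. Then $\|f\|\le Ck^{-s}+C^k\epsilon$ for every integer $k\ge1$.*

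Apply it to (16) with $k=\lfloor c'\tau\rfloor$ and $c'$ small. This gives $\|\hat g-g\|\le C\tau^{-s}$ on the good event, and completes the proof of Theorem 3. ∎

## 4 Discussion

For line integrals, exponential dependence on thickness is unavoidable, and the exponent for stable recovery is the width (2). In the plane this is the longest chord. In three dimensions, the redundancy of the X-ray transform lets a scan avoid long chords, and EXACT benefits from this without modification.

The results have several limits. Theorem 3 leaves out the two critical values of $\beta$, and we proved the matching rate in part (b) only for log-concave backgrounds. Its lower bounds concern smooth classes, and we do not claim that Theorem 2 is optimal for each fixed voxel grid. Model (1) ignores scatter and electronic noise, and we report no experiments.

Two questions seem natural. First, can the constant $e^{C/\delta^2}$ be made polynomial in $1/\delta$? By (F1), it can when membership in $\Gamma$ depends only on direction. Second, our upper bounds use an open set of lines, as a freely positioned source would provide. What is the exponent when the source must follow a prescribed curve?

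## Appendix A: Proof of statements in the main text

**Inequality (4).** If $T<u_0(b)$, continuity gives a ball in $\Omega$ that meets only lines with $Ab\ge T$. A bump supported in this ball shows that $u(b)\ge T$.

If $T>w(b)$, then $\{Ab<T\}$ contains $\Gamma^\delta$ for a complete set $\Gamma$ and some $\delta>0$. Theorem 1 gives $u(b)\le T$.

**Example 1.** Lemma 2 with $\epsilon=0$ and $k\to\infty$ gives $u(b)\le u_0(b)$.

For an ellipsoid $\{q:\langle q-p_0,M(q-p_0)\rangle\le1\}$, the longest chord in direction $\theta$ passes through $p_0$ and has length $2\langle\theta,M\theta\rangle^{-1/2}$. So the maxima over $p$ in (2) and (4) are attained at $p_0$. Thus $u(b)$ corresponds to the largest eigenvalue of $M$. By the Courant–Fischer theorem, $w(b)$ corresponds to the second largest.

**Example 2.** Fix a plane through $p$, and let $E$ be its intersection with the support of $b$. The mean of $Ab(p,\theta)$ over directions in this plane is at most $\frac1\pi\int_E|q-p|^{-1}dq$. Among sets of area at most $S$, this integral is largest for the disc of area $S$ centered at $p$. The bound then equals $2\sqrt{S/\pi}$.

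## Appendix B: Proof of auxiliary lemmas

### B.1 Proof of Lemma 1

Let $v\in V_N$. A line meets $O(N)$ cubes, and the integral of $v$ along the line within a cube $Q$ is at most $CN^{D/2-1}\|v\|_{L^2(Q)}$. By Cauchy–Schwarz, $\|a_i\|^2\le CN^{D-1}$.

Multiply $v$ on each cube by a rescaled copy of a fixed nonnegative interior bump, and call the result $\varphi$. Equivalence of norms on polynomials gives

$$\langle v,\varphi\rangle\ge c\|v\|^2,\qquad\|\varphi\|\le C\|v\|,\qquad\|\varphi\|_{H^1}\le CN\|v\|.$$

Hence $\|v\|^2\le CN\|v\|_{H^{-1/2}}^2$. If $K_0$ is the constant of Theorem 1, it follows that

$$\lambda_{\min}\big(\mathbb E[\mathbf 1\{\ell_i\in\Gamma^\delta\}\,a_ia_i^\top]\big)\ge\frac{c}{K_0N}.$$

Also $\lambda_{\max}(\mathbb E\,a_ia_i^\top)\le C$, by (F2).

We use the matrix Chernoff bound [20, Theorem 1.1]. Consider a sum of independent positive semidefinite $d\times d$ matrices of norm at most $\varrho$, whose mean has spectrum in $[\lambda_-,\lambda_+]$. Its smallest eigenvalue is below $\lambda_-/2$ with probability at most $de^{-\lambda_-/(8\varrho)}$. Its largest exceeds $2\lambda_+$ with probability at most $de^{-\lambda_+/(3\varrho)}$.

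Here $\varrho=CN^{D-1}/n$, so the total failure probability is at most $2d\exp(-cn/(K_0d))$. Taking $K=CK_0$ proves the lemma. ∎

### B.2 Proof of Lemma 2

**Reduction to a half-space.** Fix $p\in\Omega$ and choose $\theta$ with $Ab(p,\theta)<T$. By Prékopa's theorem, $q\mapsto Ab(q,\theta)$ is log-concave. So $\{q:Ab(q,\theta)\ge T\}$ is a closed convex cylinder, possibly empty, that misses $p$.

Separate $p$ strictly from this cylinder. We obtain Euclidean coordinates $(q,z)\in\mathbb R^{D-1}\times\mathbb R$ in which $\theta=e_1$, the point $p$ lies in $\{z>0\}$, and $Ab<T$ on every line parallel to $e_1$ in $\{z\ge0\}$. Finitely many such open half-spaces cover $\Omega$. It therefore suffices to bound $\|f(\cdot,z)\|_{L^2(\mathbb R^{D-1})}$ for $z\ge0$.

By compactness and continuity, there is $\eta>0$ with the following property. For $|v|\le\eta$ and $z\ge0$, the hyperplane $\{(q,z+\langle v,q\rangle):q\in\mathbb R^{D-1}\}$ is a union of parallel lines with $Ab<T$. Consequently,

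$$\mathcal R(v,z):=\int f(q,z+\langle v,q\rangle)\,dq\quad\text{satisfies}\quad|\mathcal R(v,z)|\le C\epsilon\qquad(|v|\le\eta,\ z\ge0).$$

Moreover, $\mathcal R(v,z)=0$ for $z\ge C$.

**Averaging over slopes.** Let $\Phi$ be a real Schwartz function on $\mathbb R^{D-1}$ whose Fourier transform has compact support and equals one near zero. Put

$$\varphi(v)=k^{D-1}\Phi(kv)\,\big(\mathbf 1_{\mathbb B(0,\eta/2)}*\phi_{k,\eta/4}\big)(v),\qquad f_k(q,z)=\int\varphi(v)f(q,z+\langle v,q\rangle)\,dv .$$

By (F3), Bernstein's inequality and the Leibniz rule, $\|\partial^\alpha\varphi\|_{L^1}\le C(Ck)^{|\alpha|}$ for $|\alpha|\le k$. The kernel $\Phi$ has integral one, vanishing higher moments and rapidly decaying tails. Taylor's theorem therefore gives $\|f_k-f\|_\infty\le Ck^{-s}$.

**Moments.** Let $M_\alpha(z)=\int q^\alpha f_k(q,z)\,dq$ and $j=|\alpha|$. For $1\le j\le k$,

$$M_\alpha(z)=\int_z^\infty\frac{(t-z)^{j-1}}{(j-1)!}\int\partial^\alpha\varphi(v)\,\mathcal R(v,t)\,dv\,dt .$$

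For smooth $f$, this follows from $M_\alpha^{(j)}=\int\varphi\,\partial_v^\alpha\mathcal R\,dv$ and integration by parts. It extends to continuous $f$ by uniform approximation. Also $M_0=\int\varphi\,\mathcal R\,dv$. Hence, for $z\ge0$ and $j\le k$,

$$|M_\alpha(z)|\le C\epsilon\,\frac{(Ck)^j}{j!}\le C^k\epsilon .$$

Fix a cube in $\mathbb R^{D-1}$ containing the projection of $\Omega$. Let $\mathcal Q_k$ be the orthogonal projection onto polynomials of degree at most $k$ on this cube. The coefficient bound in (F4) gives $\|\mathcal Q_kf_k(\cdot,z)\|\le C^k\epsilon$. The approximation bound in (F4) gives $\|f(\cdot,z)-\mathcal Q_kf(\cdot,z)\|\le Ck^{-s}$. Together with $\|f_k-f\|_\infty\le Ck^{-s}$, these yield $\|f(\cdot,z)\|\le Ck^{-s}+C^k\epsilon$ for all $z\ge0$. ∎
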